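# Norm convergence and exact parameter conditions for regularization with total generalized variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tikhonov regularization of linear inverse problems with the total generalized variation (TGV) of arbitrary order is studied for symmetric tensor fields on a bounded Lipschitz domain in dimension $d\ge2$. Bredies and Holler proved subsequential weak\* convergence of regularized solutions for vanishing noise. Under their hypotheses, the convergence is shown to hold in norm in the optimal Lorentz space $L^{d/(d-1),1}$, in the critical Besov spaces $B^{d/p-d+1}_{p,1}$ with $1<p<\infty$, and for the boundary traces. The hypotheses are then relaxed to necessary and sufficient ones: for each exact solution outside the kernel of TGV, we determine all a-priori parameter choices which give convergence for every injective forward operator, both in the weak\* sense and in the critical norms. The main tool is a truncation estimate for tensor fields of bounded deformation. It also shows that the trace is continuous with respect to TGV-strict convergence.

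**Mathematical subject classification (2020):** 65J20, 47A52, 46E35, 49J45.

**Keywords:** Linear ill-posed problems, total generalized variation, multiple parameter regularization, bounded deformation, critical embeddings, a-priori parameter choice.

## 1 Introduction

The subject of this paper is the behaviour, for vanishing noise, of the solutions of

$$\min_{u\in L^{d'}(\Omega,\mathrm{Sym}^l)}\ \frac1q\|Ku-f\|_Y^q+\mathrm{TGV}^{k,l}_\alpha(u).\tag{1.1}$$

Here $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $d\ge2$, $d'=d/(d-1)$, $1\le q<\infty$, and $K$ is a bounded linear operator from $L^{d'}$ into a normed space $Y$. By restriction, this covers operators which are bounded on some $L^p$ with $p\le d'$. The penalty is the total generalized variation [7] of order $k\ge1$ for symmetric tensor fields of order $l\ge0$. It has the representation [4]

$$\mathrm{TGV}^{k,l}_\alpha(u)=\min_{\substack{w_i\in \mathrm{BD}(\Omega,\mathrm{Sym}^{l+i})\\ w_0=u,\ w_k=0}}\ \sum_{i=1}^k\alpha_{k-i}\|\mathcal Ew_{i-1}-w_i\|_{\mathcal M},\tag{1.2}$$

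where $\mathcal E$ is the symmetrized derivative and $\mathrm{BD}$ is the space of fields of bounded deformation.

The basic convergence theorem for (1.1) is due to Bredies and Holler [4, Theorem 4.8]. Let $\delta_n\to0$ be the noise levels, $\alpha^n$ the weights, and $\beta_n=\min_i\alpha^n_i$. Suppose that $\beta_n\to0$, that $\delta_n^q/\beta_n\to0$, and that there is an exact solution with a regularity determined by the ratios $\alpha_i^n/\beta_n$. Then a subsequence of suitably chosen minimizers converges weakly\* in $\mathrm{BD}$ to a TGV-minimizing solution, and the rescaled values of the penalty converge. The review [5] extends the theory to more general discrepancies. Weak\* convergence gives norm convergence in $L^p$ only for $p<d'$. It says nothing about the norm of the space in which (1.1) is posed, which is $L^2$ for planar images, nor about boundary values.

We improve both the conclusion and the hypotheses of this theorem. Let $m$ be the least index for which $\min_{1\le i\le m}\alpha^n_{k-i}=O(\beta_n)$, and consider the conditions

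$$\beta_n\to0,\qquad \delta_n^q=O(\beta_n),\qquad u^\dagger\in \mathrm{BD}^m,\tag{C1}$$

$$\delta_n^q=o(\alpha^n_{k-1}).\tag{C2}$$

Here $u^\dagger$ is an exact solution, and $u^\dagger\in\mathrm{BD}^m$ means that $\mathcal E^mu^\dagger$ is a finite measure.

Our first result is Theorem 4.2. Under (C1), the minimizers $u^n$, normalized modulo $\ker K\cap\ker\mathcal E^k$, have subsequences converging weakly\* to solutions $u^*$, and along these

$$\limsup_{n\to\infty}\Big(\|u^n-u^*\|_X+\|u^n-u^*\|_{L^1(\partial\Omega)}\Big)\le C\limsup_{n\to\infty}\frac{\delta_n^q}{\alpha^n_{k-1}}.\tag{1.3}$$

One may take for $X$ the Lorentz space $L^{d',1}$, which is the smallest rearrangement-invariant space containing $\mathrm{BD}$, or any critical Besov space $B^{d/p-d+1}_{p,1}$ with $1<p<\infty$. Analogous estimates hold for the auxiliary fields $w_i$ in (1.2). Under the hypotheses of [4], the right-hand side of (1.3) is zero.

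Our second result is Theorem 4.4. For each $u^\dagger\notin\ker\mathcal E^k$, condition (C1) is necessary and sufficient for weak\* convergence for all injective $K$ and all data within the noise levels. In the same sense, (C1) and (C2) together are necessary and sufficient for convergence in $L^{d'}$, and equally for convergence in all the norms above. Thus only the first-order weight $\alpha^n_{k-1}$ has to be large compared with $\delta_n^q$, and the regularity assumption on $u^\dagger$ cannot be weakened.

The closest earlier work is the following. For first-order strict convergence, norm convergence in $L^{d'}$ was obtained by concentration-compactness, by Rindler and Shaw [16] in $\mathrm{BV}$ and by Raiţă and Skorobogatova [15] for elliptic canceling operators on $\mathbb R^d$. Traces are treated in [3, 11]. These results concern the total variation of a single homogeneous differential operator, and TGV-strict convergence does not imply convergence of that quantity [4, Example 5.7]. Bredies, Iglesias and Mercier [6] prove convergence in every $L^p$, $p<\infty$, for scalar TV regularization and for a planar infimal convolution model. They assume a subgradient source condition, which is not needed here. The critical embeddings themselves are known [1, 17, 19]. What we add is the convergence in these spaces, in which $\mathrm{BD}$ is not compact. Necessary and sufficient parameter conditions are classical for linear methods in Hilbert space, where they hold for a fixed operator [10, 13]. Sufficient conditions for sums of several penalties are given in [12].

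Several ingredients of the proofs are borrowed. Slicing along a redundant family of directions is used in [2, 17]. Truncation by Whitney cubes and projections onto $\ker\mathcal E$ is carried out for symmetric gradients in [8]. The loss of mass under smoothing plays a central role in [19]. The new step is Lemma 3.2, which bounds the deformation carried by a superlevel set of the maximal function linearly by a duality gap, up to an integral over a small set. For scalar TV, the coarea formula can serve this purpose, but it is not available for tensor fields.

Section 2 collects the known facts we use, and Section 3 contains the truncation estimate. The two main theorems are proved in Section 4. Section 5 records the consequences for TGV-strict convergence and stability, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Tensor fields and total generalized variation

Let $\mathrm{Sym}^l$ be the space of symmetric $l$-linear forms on $\mathbb R^d$ with the Frobenius norm. We write $\zeta[e]=\zeta(e,\dots,e)$. This identifies $\mathrm{Sym}^l$ with the homogeneous polynomials of degree $l$, and $|\zeta[e]|\le|\zeta|$ if $|e|=1$. With $\odot$ denoting the symmetrized tensor product, we have, for smooth scalar $\varphi$,

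$$(\mathcal Eu)[e]=\partial_e(u[e]),\qquad \mathcal E(\varphi u)=\varphi\,\mathcal Eu+\nabla\varphi\odot u.\tag{2.1}$$

The space $\mathrm{BD}^j(\Omega,\mathrm{Sym}^l)$ consists of the $u\in L^1(\Omega,\mathrm{Sym}^l)$ for which $\mathcal E^ju$ is a finite Radon measure. We put $\mathrm{BD}=\mathrm{BD}^1$ and $\|u\|_{\mathrm{BD}}=\|u\|_1+\|\mathcal Eu\|_{\mathcal M}$. Domain and target are omitted when they are clear. A sequence converges weakly\* in $\mathrm{BD}$ if it is bounded in $\mathrm{BD}$ and converges in $L^1$.

**Theorem 2.1** ([3], [4, Theorems 2.3–2.6]).

1. *$\mathrm{BD}$ embeds continuously into $L^{d'}$ and compactly into $L^1$. A distribution $u$ on $\Omega$ for which $\mathcal Eu$ is a finite measure belongs to $\mathrm{BD}$.*
2. *There is a bounded trace operator $\gamma:\mathrm{BD}\to L^1(\partial\Omega)$, which vanishes on compactly supported fields. By the Gauss–Green formula, the extension $\bar u$ of $u$ by zero satisfies $\|\mathcal E\bar u\|_{\mathcal M(\mathbb R^d)}\le C\|u\|_{\mathrm{BD}}$.*
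3. *Each $\ker\mathcal E^j$ is a finite-dimensional space of polynomials. The $L^2$-orthogonal projection $P$ onto $\ker\mathcal E$, extended to $L^1$, satisfies $\|u-Pu\|_{d'}\le C\|\mathcal Eu\|_{\mathcal M}$.*

A tuple $(w_0,\dots,w_k)$ which is feasible in (1.2) will be called a *cascade* for $u$. We abbreviate $\mathrm{TGV}_\alpha=\mathrm{TGV}^{k,l}_\alpha$ and set $\mathrm{TGV}_\alpha(u)=\infty$ for $u\notin\mathrm{BD}$. Formula (1.2) is also used for $\alpha\in\,]0,\infty]^k$, with the convention $\infty\cdot0=0$.

**Theorem 2.2** ([4, Theorem 3.5, Propositions 3.3, 3.11, 3.15]). *Let $\alpha\in\,]0,\infty[^k$. Then $\mathrm{TGV}_\alpha$ is lower semi-continuous on $L^1$ and is a seminorm on $\mathrm{BD}$ with kernel $\ker\mathcal E^k$. The minimum in (1.2) is attained. If $R$ is the $L^2$-orthogonal projection onto $\ker\mathcal E^k$, extended to $L^1$, then*

$$\|u\|_{\mathrm{BD}}\le C\big(\|u\|_1+\mathrm{TGV}_\alpha(u)\big),\qquad\|u-Ru\|_{d'}\le C\,\mathrm{TGV}_\alpha(u).\tag{2.2}$$

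*If $\|w_0\|_{\mathrm{BD}}$ and the sum in (1.2) are bounded along a sequence of cascades, then all their components are bounded in $\mathrm{BD}$.*

We note three consequences of (1.2). The cascade $(u,\mathcal Eu,\dots,\mathcal E^{i-1}u,0,\dots,0)$ gives

$$\mathrm{TGV}_\alpha(u)\le\alpha_{k-i}\|\mathcal E^iu\|_{\mathcal M}\qquad\text{for }u\in\mathrm{BD}^j,\ 1\le i\le j\le k.\tag{2.3}$$

An infinite weight $\alpha_{k-i}$ forces $w_i=\mathcal Ew_{i-1}$. Hence

$$\alpha_{k-i}=\infty\ \text{ for } 1\le i<j\quad\text{and}\quad\mathrm{TGV}_\alpha(u)<\infty\qquad\Longrightarrow\qquad u\in\mathrm{BD}^j.\tag{2.4}$$

Finally, if finite weights $\alpha^n$ converge to $\alpha\in\,]0,\infty]^k$, then inserting a fixed cascade gives

$$\limsup_{n\to\infty}\mathrm{TGV}_{\alpha^n}(u)\le\mathrm{TGV}_\alpha(u).\tag{2.5}$$

### 2.2 Admissible seminorms

All norms in which we prove convergence share one property.

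**Definition 2.3.** A seminorm $\mathcal N$ on $\mathrm{BD}(\Omega,\mathrm{Sym}^l)$ is *admissible* if

1. $\mathcal N(u)\le c_{\mathcal N}\|u\|_{\mathrm{BD}}$ for some constant $c_{\mathcal N}$, and
2. $\mathcal N(g^n)\to0$ whenever $\{g^n\}$ is bounded in $\mathrm{BD}$ and in $L^\infty$ and converges to zero in $L^1$.

Let $\Delta_j$, $j\ge0$, be an inhomogeneous dyadic Littlewood–Paley decomposition on $\mathbb R^d$, so that $\|v\|_{B^s_{p,1}}=\sum_{j\ge0}2^{js}\|\Delta_jv\|_p$.

**Theorem 2.4** (Stolyarov [19, Theorem 1.1, Corollary 1.12]). *Let $A$ be a homogeneous first-order differential operator with constant coefficients. Suppose that its symbol $A(\xi)$ is injective for all $\xi\ne0$ and that $\bigcap_{\xi\neq0}\operatorname{rg}A(\xi)=\{0\}$. Then, for $1<p<\infty$ and each $v\in L^1(\mathbb R^d)$ for which $Av$ is a finite measure,*

$$\sum_{j\ge1}2^{-jd(1-1/p)}\|\Delta_jAv\|_p\le C\|Av\|_{\mathcal M}.$$

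**Proposition 2.5.** *For $1<p<\infty$ and $s=d/p-d+1$, the norm $u\mapsto\|\bar u\|_{B^s_{p,1}(\mathbb R^d)}$ is admissible. So are the norms of $L^{d',1}(\Omega)$ and $L^{d'}(\Omega)$ and, if $p<d'$, the norm of $W^{s,p}(\Omega)$.*

*Proof.* Up to a constant factor, the symbol of $\mathcal E$ multiplies the polynomial $\zeta[e]$ by the linear form $\xi\cdot e$. This map is injective. Since $d\ge2$, no nonzero polynomial is divisible by all nonzero linear forms. Thus Theorem 2.4 applies to $\mathcal E$.

By injectivity of the symbol, $\Delta_j\bar u=2^{-j}\Psi_j*\Delta_j\mathcal E\bar u$ for $j\ge1$, with kernels $\Psi_j$ bounded in $L^1$. As $s-1=-d(1-1/p)$ and $\|\Delta_0\bar u\|_p\le C\|u\|_1$, Theorems 2.4 and 2.1 give $\|\bar u\|_{B^s_{p,1}}\le C\|u\|_{\mathrm{BD}}$.

If $\{g^n\}$ is as in Definition 2.3, then $\|\Delta_j\bar g^n\|_1\le C2^{-j}$ and $\|\Delta_j\bar g^n\|_\infty\le C$. Hence

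$$2^{js}\|\Delta_j\bar g^n\|_p\le C2^{j(s-1/p)}=C2^{-j(d-1)(1-1/p)},$$

which is summable. For fixed $j$ we have $\|\Delta_j\bar g^n\|_p\le C_j\|g^n\|_1\to0$, so dominated convergence gives $\|\bar g^n\|_{B^s_{p,1}}\to0$.

The remaining claims follow from the embeddings $B^s_{p,1}\hookrightarrow W^{s,p}$ and $B^s_{p,1}\hookrightarrow L^{d',1}\hookrightarrow L^{d'}$, which hold for $1<p<d'$ [14]. ∎

No rearrangement-invariant space smaller than $L^{d',1}$ contains $W^{1,1}$ [1, 9], so none contains $\mathrm{BD}$.

## 3 Truncation of tensor fields of bounded deformation

In this section, $C$ denotes constants which depend only on $\Omega$ and $l$. Fields with compact support in $\Omega$ are extended by zero, and $\mathsf Mu(x)=\sup_{r>0}|B(x,r)|^{-1}\int_{B(x,r)}|u|\,dy$ is the maximal function.

### 3.1 The deformation on superlevel sets

We first fix a set of directions which detects three tensors at once.

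**Lemma 3.1.** *There are unit vectors $e_1,\dots,e_L$ and $c>0$ such that*

$$\sum_{i=1}^L\big|\zeta[e_i]\,\theta[e_i]\,\tau[e_i]\big|\ge c\,|\zeta||\theta||\tau|\qquad\text{for all }\zeta\in\mathrm{Sym}^l,\ \theta,\tau\in\mathrm{Sym}^{l+1}.$$

*Proof.* The homogeneous polynomials of degree $3l+2$ form a finite-dimensional space. Hence there are finitely many unit vectors on which no nonzero such polynomial vanishes identically. A product of nonzero polynomials is nonzero, so the left-hand side is positive for nonzero $\zeta,\theta,\tau$. Homogeneity and compactness give the claim. ∎

The idea of the next lemma is that the set where $\mathsf Mu$ is large lies in thin cylinders with the directions $e_i$. Inside these cylinders, one can integrate by parts without creating boundary terms.

**Lemma 3.2.** *Let $u\in\mathrm{BD}(\Omega,\mathrm{Sym}^l)$ have compact support in $\Omega$, let $T>0$, and put $U=\{\mathsf Mu>T\}$. There is an open set $G\subset\Omega$ with $|G|\le C\|\mathcal Eu\|_{\mathcal M}/T$ and the following property. For all $w\in L^1(\Omega,\mathrm{Sym}^{l+1})$ and $\sigma\in\mathcal C_c^\infty(\Omega,\mathrm{Sym}^{l+1})$ with $\|\sigma\|_\infty\le1$, and with $\mu=\mathcal Eu-w$,*

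$$|\mathcal Eu|(U)\le C\Big(\|\mu\|_{\mathcal M}-\langle\mu,\sigma\rangle+\int_G\big(|w|+|\nabla\sigma||u|\big)\,dx\Big).\tag{3.1}$$

*Proof.* Let $\pi_i$ be the orthogonal projection onto $e_i^\perp$, and let $\nu_i$ be the image of the measure $|(\mathcal Eu)[e_i]|$ under $\pi_i$. Denote open balls in $e_i^\perp$ by $B'$. Then

$$\int_{B(x,r)}|u[e_i]|\,dy\le2r\,\nu_i\big(B'(\pi_ix,2r)\big).\tag{3.2}$$

Indeed, for a smooth compactly supported field, (2.1) and integration along lines parallel to $e_i$ give this bound with $B'(\pi_ix,r)$. The general case follows by mollification.

Put $c_1=c/(2L)$ and $c_2=2^{-d}c_1|B(0,1)|$, and define

$$O_i=\{y\in e_i^\perp:\ \nu_i(B'(y,r))>c_2Tr^{d-1}\text{ for some }r>0\},\qquad G_i=\Omega\cap\pi_i^{-1}(O_i),\qquad G=\bigcup_{i=1}^LG_i.$$

These sets are open. The weak-type maximal inequality for measures gives $\mathcal H^{d-1}(O_i)\le C\|\mathcal Eu\|_{\mathcal M}/T$. Since $\Omega$ is bounded, the bound on $|G|$ follows.

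We claim that for $x\in U\cap\Omega$ and $\theta,\tau\in\mathrm{Sym}^{l+1}$ with $|\theta|=1$ and $\frac12\le|\tau|\le1$, there is an $i$ such that

$$x\in G_i\qquad\text{and}\qquad|\theta[e_i]\tau[e_i]|\ge c_1.\tag{3.3}$$

Choose $r$ such that the mean $A$ of $|u|$ over $B(x,r)$ exceeds $T$. Let $A_i\le A$ be the mean of $|u[e_i]|$ over the same ball. Averaging Lemma 3.1 with $\zeta=u(y)$ gives $\sum_iA_i|\theta[e_i]\tau[e_i]|\ge cA/2$. So for some $i$, the product of $A_i/A$ and $|\theta[e_i]\tau[e_i]|$ is at least $c_1$. Both factors are at most one, hence both are at least $c_1$. Thus $A_i>c_1T$, and (3.2) gives $\pi_ix\in O_i$. This proves the claim. In particular, $U\cap\Omega\subset G$.

Now write $\mu=\theta|\mu|$ with $|\theta|=1$, and set

$$D=\|\mu\|_{\mathcal M}-\langle\mu,\sigma\rangle=\int_\Omega(1-\sigma\cdot\theta)\,d|\mu|.$$

The integrand is nonnegative, and it is at least $\frac12$ where $|\sigma|\le\frac12$. At the other points of $U\cap\Omega$ we use (3.3) with $\tau=\sigma(x)$. This gives, $|\mu|$-almost everywhere in $\Omega$,

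$$\chi_U\le2(1-\sigma\cdot\theta)+c_1^{-1}\sum_{i=1}^L\chi_{G_i}\big|\sigma[e_i]\theta[e_i]\big|.$$

Real numbers satisfy $|ab|\le ab+\frac12(a-b)^2$, and $\frac12|\sigma-\theta|^2\le1-\sigma\cdot\theta$. Therefore

$$\big|\sigma[e_i]\theta[e_i]\big|\le\sigma[e_i]\theta[e_i]+(1-\sigma\cdot\theta).$$

Integrating with respect to $|\mu|$, we obtain

$$|\mu|(U\cap\Omega)\le(2+L/c_1)D+c_1^{-1}\sum_{i=1}^L\int_{G_i}\sigma[e_i]\,d\mu[e_i].\tag{3.4}$$

Choose $\varphi_j\in\mathcal C_c^\infty(O_i)$ with $0\le\varphi_j\le1$ and $\varphi_j\to\chi_{O_i}$ pointwise. Test the first identity in (2.1) with $(\varphi_j\circ\pi_i)\,\sigma[e_i]$. Since $\partial_{e_i}(\varphi_j\circ\pi_i)=0$, the limit $j\to\infty$ yields

$$\int_{G_i}\sigma[e_i]\,d\mu[e_i]=-\int_{G_i}\big(u[e_i]\,\partial_{e_i}\sigma[e_i]+\sigma[e_i]\,w[e_i]\big)\,dx.$$

Insert this into (3.4) and use $|\mathcal Eu|(U)\le|\mu|(U\cap\Omega)+\int_G|w|\,dx$. This proves (3.1). ∎

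### 3.2 Decomposition into a bounded and a small part

The next lemma is the usual Whitney construction, compare [8].

**Lemma 3.3.** *For $u$, $T$ and $U$ as in Lemma 3.2, there is $b\in\mathrm{BD}(\Omega,\mathrm{Sym}^l)$ with $\|u-b\|_\infty\le CT$ and $\|b\|_{\mathrm{BD}}\le C|\mathcal Eu|(U)$.*

*Proof.* The set $U\subset\mathbb R^d$ is open and bounded. By [18, Chapter VI, §1], it is the union of open cubes $Q_j$ with bounded overlap and side lengths $r_j$ such that $\operatorname{dist}(Q_j,\mathbb R^d\setminus U)\le Cr_j$. Moreover, there is a partition of unity $\varphi_j\in\mathcal C_c^\infty(Q_j)$ on $U$ with $0\le\varphi_j\le1$ and $|\nabla\varphi_j|\le C/r_j$.

Let $P_j$ be the $L^2(Q_j)$-orthogonal projection onto $\ker\mathcal E$. This kernel is finite-dimensional and invariant under translations and dilations. Theorem 2.1 on the unit cube and scaling therefore give

$$\|u-P_ju\|_{L^{d'}(Q_j)}\le C|\mathcal Eu|(Q_j),\qquad\|P_ju\|_{L^\infty(Q_j)}\le\frac C{|Q_j|}\int_{Q_j}|u|\,dx\le CT.$$

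The last inequality holds because $Q_j$ lies in a ball of radius $Cr_j$ whose centre is not in $U$.

By (2.1) and Hölder's inequality, $b_j=\varphi_j(u-P_ju)$ satisfies

$$\|b_j\|_{\mathrm{BD}}\le|\mathcal Eu|(Q_j)+\big(C+|\Omega|^{1/d}\big)\|u-P_ju\|_{L^{d'}(Q_j)}\le C|\mathcal Eu|(Q_j).$$

So $b=\sum_jb_j$ converges absolutely in $\mathrm{BD}(\Omega,\mathrm{Sym}^l)$, and $\|b\|_{\mathrm{BD}}\le C|\mathcal Eu|(U)$. On $U$ we have $u-b=\sum_j\varphi_jP_ju$. Outside $U$ we have $|u-b|=|u|\le T$ almost everywhere. ∎

We now remove the assumption of compact support. Let $\Omega_h=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>h\}$. Since $\Omega$ is Lipschitz, $|\Omega\setminus\Omega_h|\le Ch$. Let $\rho_h$ be an even standard mollifier of radius $h$. For a finite measure $\mu$ on $\Omega$, define

$$D_h(\mu)=\|\mu\|_{\mathcal M}-\|\rho_h*\mu\|_{L^1(\Omega_{3h})}\ \ge0.$$

By lower semi-continuity of the Radon norm, $D_h(\mu)\to0$ as $h\to0$.

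**Theorem 3.4.** *For $j=1,2$, let $u^j\in\mathrm{BD}(\Omega,\mathrm{Sym}^l)$ and $w^j\in L^{d'}(\Omega,\mathrm{Sym}^{l+1})$ satisfy $\|u^j\|_{\mathrm{BD}}+\|w^j\|_{d'}\le\kappa$, where $\kappa>0$. For $0<h\le1$, put*

$$\omega=D_h(\mathcal Eu^1-w^1)+D_h(\mathcal Eu^2-w^2)+h^{-1}\|u^1-u^2\|_1+\kappa h^{1/d}.$$

*Then $\|\gamma(u^1-u^2)\|_1\le C\omega$, and $u^1-u^2=g+b$ with*

$$\|g\|_\infty\le C\kappa h^{-d-2},\qquad\|b\|_{\mathrm{BD}}\le C\omega.$$

*Proof.* Put $\mu^j=\mathcal Eu^j-w^j$ and $\sigma^j=\rho_h*\big(\chi_{\Omega_{3h}}\operatorname{sgn}(\rho_h*\mu^j)\big)$, where $\operatorname{sgn}\zeta=\zeta/|\zeta|$ and $\operatorname{sgn}0=0$. Then $\sigma^j$ is smooth and vanishes outside $\Omega_{2h}$. It satisfies $|\sigma^j|\le1$, $|\nabla\sigma^j|\le C/h$, and

$$\|\mu^j\|_{\mathcal M}-\langle\mu^j,\sigma^j\rangle=D_h(\mu^j).$$

In particular, $|\mu^j|(\Omega\setminus\Omega_{2h})\le D_h(\mu^j)$. Choose $\eta\in\mathcal C_c^\infty(\Omega)$ with $0\le\eta\le1$, $\eta=1$ on $\Omega_{2h}$, and $|\nabla\eta|\le C/h$.

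The boundary part $b^0=(1-\eta)(u^1-u^2)$ satisfies

$$\|b^0\|_{\mathrm{BD}}\le\frac Ch\|u^1-u^2\|_1+\sum_{j=1}^2\Big(|\mu^j|(\Omega\setminus\Omega_{2h})+\|w^j\|_{d'}\,|\Omega\setminus\Omega_{2h}|^{1/d}\Big)\le C\omega.$$

Since $\gamma(u^1-u^2)=\gamma b^0$, this gives the trace estimate.

For the interior parts, we have $\mathcal E(\eta u^j)-\tilde w^j=\eta\mu^j$ with $\tilde w^j=\eta w^j+\nabla\eta\odot u^j$. Moreover,

$$\|\eta\mu^j\|_{\mathcal M}-\langle\eta\mu^j,\sigma^j\rangle\le D_h(\mu^j),\qquad\|\mathcal E(\eta u^j)\|_{\mathcal M}+\big\||\tilde w^j|+|\nabla\sigma^j||\eta u^j|\big\|_{d'}\le C\kappa/h.$$

Apply Lemmas 3.2 and 3.3 to $\eta u^j$, $\tilde w^j$ and $\sigma^j$ with $T=\kappa h^{-d-2}$. Then $|G|\le Ch^{d+1}$, so the integral in (3.1) is at most $C\kappa h^{-1}|G|^{1/d}\le C\kappa h^{1/d}$. We obtain $b^j$ with $\|b^j\|_{\mathrm{BD}}\le C\omega$ and $\|\eta u^j-b^j\|_\infty\le CT$. The claim follows with $b=b^0+b^1-b^2$ and $g=(\eta u^1-b^1)-(\eta u^2-b^2)$. ∎

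**Corollary 3.5.** *Let $u^n\to u$ weakly\* in $\mathrm{BD}(\Omega,\mathrm{Sym}^l)$. Let $\{w^n\}$ be bounded in $L^{d'}(\Omega,\mathrm{Sym}^{l+1})$ with $w^n\to w$ in $L^1$. Put*

$$\varepsilon=\limsup_{n\to\infty}\|\mathcal Eu^n-w^n\|_{\mathcal M}-\|\mathcal Eu-w\|_{\mathcal M}\ \ge0.$$

*Then, for every admissible seminorm $\mathcal N$,*

$$\limsup_{n\to\infty}\mathcal N(u^n-u)\le Cc_{\mathcal N}\,\varepsilon,\qquad\limsup_{n\to\infty}\|\gamma(u^n-u)\|_1\le C\varepsilon.$$

*Proof.* Fix $h$ and apply Theorem 3.4 to $(u^n,w^n)$ and $(u,w)$, with $\kappa$ independent of $n$. Since $\rho_h*(\mathcal Eu^n-w^n)\to\rho_h*(\mathcal Eu-w)$ in $L^1(\Omega_{3h})$, the corresponding numbers $\omega_n$ satisfy

$$\limsup_{n\to\infty}\omega_n\le\varepsilon_h:=\varepsilon+2D_h(\mathcal Eu-w)+\kappa h^{1/d}.$$

As $\varepsilon_h\to\varepsilon$ for $h\to0$, the trace estimate follows.

Next, write $u^n-u=g^n+b^n$ as in the theorem, and pass to a subsequence which realizes $\limsup_n\mathcal N(u^n-u)$. The sequence $\{g^n\}$ is bounded in $\mathrm{BD}$ and in $L^\infty$. Along a further subsequence, $g^n\to g$ in $L^1$ for some $g\in\mathrm{BD}\cap L^\infty$, and $\mathcal N(g^n-g)\to0$ by admissibility. Since $b^n\to-g$ in $L^1$, lower semi-continuity gives $\|g\|_{\mathrm{BD}}\le C\varepsilon_h$. Therefore

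$$\lim_{n\to\infty}\mathcal N(u^n-u)\le\mathcal N(g)+\limsup_{n\to\infty}\mathcal N(b^n)\le2Cc_{\mathcal N}\,\varepsilon_h.$$

It remains to let $h\to0$. ∎

## 4 Regularization of linear inverse problems with TGV

### 4.1 Convergence for vanishing noise level

We first apply Corollary 3.5 to each level of a cascade. We use the convention $\Lambda/\infty=0$.

**Proposition 4.1.** *Let $\alpha^n\in[1,\infty[^k$ converge to $\alpha^*\in[1,\infty]^k$. Let $\{u^n\}$ be bounded in $L^1$ with $\mathrm{TGV}_{\alpha^n}(u^n)\to t<\infty$, and let $w^n$ be optimal cascades for $u^n$. Then, along a subsequence, each $w_i^n$ converges weakly\* in $\mathrm{BD}$ to some $w_i^*$. With $u^*=w_0^*$, the number $\Lambda=t-\mathrm{TGV}_{\alpha^*}(u^*)$ is nonnegative. For $i=1,\dots,k$ and every admissible seminorm $\mathcal N$ on $\mathrm{BD}(\Omega,\mathrm{Sym}^{l+i-1})$,*

$$\limsup_{n\to\infty}\mathcal N(w^n_{i-1}-w^*_{i-1})\le\frac{Cc_{\mathcal N}\Lambda}{\alpha^*_{k-i}},\qquad\limsup_{n\to\infty}\|\gamma(w^n_{i-1}-w^*_{i-1})\|_1\le\frac{C\Lambda}{\alpha^*_{k-i}},\tag{4.1}$$

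*where $C$ depends only on $\Omega$, $k$ and $l$. If $\mathcal Ew^*_{i-1}=w_i^*$, which is always the case when $\alpha^*_{k-i}=\infty$, then also*

$$\limsup_{n\to\infty}\|w^n_{i-1}-w^*_{i-1}\|_{\mathrm{BD}}\le\frac{\Lambda}{\alpha^*_{k-i}}.\tag{4.2}$$

*Proof.* All weights are at least one. Theorem 2.2 for the weights $\mathbf 1=(1,\dots,1)$ shows that the cascades are bounded in $\mathrm{BD}$, so a weakly\* convergent subsequence exists. Put $\mu_i^n=\mathcal Ew^n_{i-1}-w_i^n$ and $\mu_i^*=\mathcal Ew^*_{i-1}-w_i^*$.

If $\alpha^*_{k-i}=\infty$, then $\|\mu_i^n\|_{\mathcal M}\to0$ and $\mu_i^*=0$. Together with lower semi-continuity, this gives for every $i$

$$\liminf_{n\to\infty}\alpha^n_{k-i}\|\mu_i^n\|_{\mathcal M}\ge\alpha^*_{k-i}\|\mu_i^*\|_{\mathcal M}.$$

The right-hand sides sum to at least $\mathrm{TGV}_{\alpha^*}(u^*)$. Hence $\Lambda\ge0$ and

$$\limsup_{n\to\infty}\alpha^n_{k-i}\|\mu_i^n\|_{\mathcal M}\le t-\sum_{j\ne i}\alpha^*_{k-j}\|\mu_j^*\|_{\mathcal M}\le\Lambda+\alpha^*_{k-i}\|\mu_i^*\|_{\mathcal M}.$$

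For finite as well as infinite $\alpha^*_{k-i}$, it follows that

$$\limsup_{n\to\infty}\|\mu_i^n\|_{\mathcal M}-\|\mu_i^*\|_{\mathcal M}\le\Lambda/\alpha^*_{k-i}.$$

Since $\{w_i^n\}$ is bounded in $L^{d'}$, Corollary 3.5 gives (4.1). If $\mu_i^*=0$, then $\mathcal E(w^n_{i-1}-w^*_{i-1})=\mu_i^n+w_i^n-w_i^*$, which gives (4.2). ∎

Problem (1.1) has a solution for all finite positive weights and all data [4, Corollary 4.3]. Its functional is invariant under adding elements of $Z=\ker K\cap\ker\mathcal E^k$. As in [4], we therefore choose minimizers in

$$Z^\perp=\Big\{u\in L^{d'}:\ \int_\Omega u\cdot z\,dx=0\text{ for all }z\in Z\Big\}.$$

This is no restriction if $K$ is injective. For $u\in Z^\perp$, the projection $Ru$ lies in the finite-dimensional space $Z^\perp\cap\ker\mathcal E^k$, on which $K$ is injective. So $\|Ru\|_{d'}\le C\|KRu\|_Y$, and (2.2) gives

$$\|u\|_{d'}\le C\big(\mathrm{TGV}_{\mathbf 1}(u)+\|Ku\|_Y\big)\qquad\text{for }u\in Z^\perp.\tag{4.3}$$

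From now on, $\{\delta_n\}$ is a null sequence of positive numbers and $\alpha^n\in\,]0,\infty[^k$. We set

$$\beta_n=\min_i\alpha_i^n,\qquad\tilde\alpha^n=\frac{\alpha^n}{\beta_n},\qquad m=\min\Big\{j\in\{1,\dots,k\}:\ \sup_n\min_{1\le i\le j}\tilde\alpha^n_{k-i}<\infty\Big\}.$$

The index $m$ is well defined because $j=k$ qualifies.

**Theorem 4.2.** *Let $K:L^{d'}(\Omega,\mathrm{Sym}^l)\to Y$ be linear and bounded, let $1\le q<\infty$, and let $\|f^n-f^\dagger\|_Y\le\delta_n$. Suppose that* (C1) *holds for some $u^\dagger$ with $Ku^\dagger=f^\dagger$. Let $u^n\in Z^\perp$ be any minimizers of (1.1) with data $f^n$ and weights $\alpha^n$, and let $w^n$ be optimal cascades for them.*

*Then every subsequence has a further subsequence along which*

$$\tilde\alpha^n\to\alpha^*\in[1,\infty]^k,\qquad\frac{\delta_n^q}{q\beta_n}\to\lambda\in[0,\infty[,\qquad w_i^n\to w_i^*\ \text{ weakly* in }\mathrm{BD},$$

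*and the following statements hold for $u^*=w_0^*$.*

1. *$Ku^*=f^\dagger$. The number $I=\inf\{\mathrm{TGV}_{\alpha^*}(u):Ku=f^\dagger\}$ is finite, and*
$$I\le\mathrm{TGV}_{\alpha^*}(u^*)\le\lim_{n\to\infty}\beta_n^{-1}\mathrm{TGV}_{\alpha^n}(u^n)\le I+\lambda.$$
2. *The estimates (4.1) hold with $\lambda$ in place of $\Lambda$. So does (4.2) whenever $\mathcal Ew^*_{i-1}=w_i^*$.*
3. *If* (C2) *holds, then $\mathcal N(u^n-u^*)\to0$ for every admissible $\mathcal N$, and $\gamma u^n\to\gamma u^*$ in $L^1(\partial\Omega)$. If $\alpha^*_{k-1}=\infty$, then $\|u^n-u^*\|_{\mathrm{BD}}\to0$.*

*Proof.* For each $u$ with $Ku=f^\dagger$, minimality gives

$$\frac{\|Ku^n-f^n\|_Y^q}{q\beta_n}+\mathrm{TGV}_{\tilde\alpha^n}(u^n)\le\frac{\delta_n^q}{q\beta_n}+\mathrm{TGV}_{\tilde\alpha^n}(u).\tag{4.4}$$

For $u=u^\dagger$, the right-hand side is bounded, by (C1), (2.3) and the definition of $m$. Hence $Ku^n\to f^\dagger$, and $\{u^n\}$ is bounded in $L^{d'}$ by (4.3).

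Pass to a subsequence along which $\tilde\alpha^n$, $\delta_n^q/(q\beta_n)$ and $\mathrm{TGV}_{\tilde\alpha^n}(u^n)$ converge, and call the limits $\alpha^*$, $\lambda$ and $t$. Then apply Proposition 4.1 with the weights $\tilde\alpha^n$. Since $u^n\to u^*$ weakly in $L^{d'}$, we have $Ku^*=f^\dagger$. Thus $I\le\mathrm{TGV}_{\alpha^*}(u^*)\le t<\infty$.

On the other hand, (4.4) and (2.5) give $t\le\lambda+\mathrm{TGV}_{\alpha^*}(u)$ for every solution $u$. So $t\le I+\lambda$. This proves the first statement and shows that $\Lambda\le\lambda$, which gives the second. The third is the case $i=1$ of the second, because $\lambda/\alpha^*_{k-1}=\lim_n\delta_n^q/(q\alpha^n_{k-1})$. ∎

**Remark 4.3.** For $d\ge2$, Theorem 4.2 contains [4, Theorem 4.8]. There, the regularity index is the largest $m_0$ such that $\tilde\alpha^n_{k-i}\to\infty$ for all $1\le i<m_0$. Along a subsequence on which $\tilde\alpha^n_{k-m_0}$ is bounded, we have $m=m_0$. The hypotheses of [4] then imply (C1) and (C2) with $\lambda=0$. Consequently, $u^*$ is a $\mathrm{TGV}_{\alpha^*}$-minimizing solution, and all components of the cascade converge in all admissible seminorms, together with their traces.

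### 4.2 Necessity of the conditions

Fix $u^\dagger$, $q$, $\{\delta_n\}$ and $\{\alpha^n\}$. A *regularized sequence* for an operator $K$ is any sequence of minimizers of (1.1) with weights $\alpha^n$ and data satisfying $\|f^n-Ku^\dagger\|_Y\le\delta_n$.

**Theorem 4.4.** *Let $u^\dagger\in L^{d'}(\Omega,\mathrm{Sym}^l)\setminus\ker\mathcal E^k$. The following are equivalent.*

- (a) *Condition* (C1) *holds.*
- (b) *For every normed space $Y$ and every injective bounded $K:L^{d'}\to Y$, every regularized sequence converges to $u^\dagger$ weakly\* in $\mathrm{BD}$.*
- (c) *For every injective compact $K:L^{d'}\to\ell^q$, every regularized sequence converges to $u^\dagger$ in $L^1$.*

*Likewise, the following are equivalent.*

- (a′) *Conditions* (C1) *and* (C2) *hold.*
- (b′) *Statement* (b) *holds, and each of these sequences also satisfies $\mathcal N(u^n-u^\dagger)\to0$ for every admissible $\mathcal N$ and $\gamma u^n\to\gamma u^\dagger$ in $L^1(\partial\Omega)$.*
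- (c′) *For every injective compact $K:L^{d'}\to\ell^q$, every regularized sequence converges to $u^\dagger$ in $L^{d'}$.*

*Proof.* For injective $K$, Theorem 4.2 gives $u^*=u^\dagger$ along every subsequence it produces. Hence (a) implies (b), and (a′) implies (b′). Clearly (b) implies (c), and (b′) implies (c′) by Proposition 2.5.

We prove the two remaining implications together. Assume that (c) holds and put $p=1$, or that (c′) holds and put $p=d'$.

*Step 1: Operators.* Let $\mathcal K$ be the Banach space of compact operators $L^{d'}\to\ell^q$, and let $\mathbf e_j$ be the unit vectors of $\ell^q$. Call an operator *finite* if its range lies in the span of $\mathbf e_1,\dots,\mathbf e_J$ for some $J$. Finite operators are dense in $\mathcal K$.

Let $K_1$ be finite, let $V\subset\ker K_1$ be a closed subspace, and let $r>0$. Choose $\{\phi_j\}$ dense in the unit ball of the annihilator of $V$ in $L^d$. Then

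$$K=K_1+r\sum_{j\ge1}2^{-j}\langle\phi_j,\cdot\rangle\,\mathbf e_{J+j}\qquad\text{satisfies}\qquad K\in\mathcal K,\quad\|K-K_1\|\le r,\quad\ker K=V.\tag{4.5}$$

Taking $V=\{0\}$ shows that injective operators are dense in $\mathcal K$. With $\{\phi_j\}$ dense in the unit ball of $L^d$, the non-injective operators form the union of the sets

$$\{K\in\mathcal K:\ Ku=0\text{ for some }u\text{ with }\|u\|_{d'}\le1,\ \langle\phi_j,u\rangle\ge\tfrac12\}.$$

These sets are closed, because the unit ball of $L^{d'}$ is weakly sequentially compact. So the injective operators form a dense $G_\delta$-set.

*Step 2: $\beta_n\to0$.* Suppose that $\beta_n\ge\beta>0$ along a subsequence. Since $\mathrm{TGV}_{\mathbf 1}(u^\dagger)>0$, we can scale an injective $K\in\mathcal K$ so that $\frac1q\|Ku^\dagger\|^q<\beta\,\mathrm{TGV}_{\mathbf 1}(u^\dagger)$. For exact data, comparison with $u=0$ gives $\beta\,\mathrm{TGV}_{\mathbf 1}(u^n)\le\frac1q\|Ku^\dagger\|^q$ along the subsequence. As $u^n\to u^\dagger$ in $L^1$, this contradicts lower semi-continuity.

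*Step 3: Uniformity on a ball of operators.* Fix $\varepsilon>0$. Let $F_{n_0}$ be the set of $K\in\mathcal K$ such that, for all $n\ge n_0$ and all $y\in\ell^q$ with $\|y\|\le\delta_n$, the functional

$$\frac1q\|K(u-u^\dagger)-y\|^q+\mathrm{TGV}_{\alpha^n}(u)\tag{4.6}$$

has a minimizer with $\|u-u^\dagger\|_p\le\varepsilon$.

The set $F_{n_0}$ is closed. Indeed, let $K_j\to K$ with $K_j\in F_{n_0}$, fix $n$ and $y$, and let $u_j$ be corresponding minimizers. Comparison with $u=0$ bounds $\mathrm{TGV}_{\alpha^n}(u_j)$, so $\{u_j\}$ is bounded in $\mathrm{BD}$ by (2.2). A subsequence converges in $L^1$ and weakly in $L^{d'}$. By lower semi-continuity, its limit $u$ minimizes (4.6) for $K$ and satisfies $\|u-u^\dagger\|_p\le\varepsilon$.

Every injective $K\in\mathcal K$ lies in some $F_{n_0}$. Otherwise there would be a regularized sequence with $\|u^n-u^\dagger\|_p>\varepsilon$ for infinitely many $n$. By Step 1 and Baire's theorem, some $F_{n_0}$ has an interior point. It therefore contains a closed ball of some radius $r>0$ around a finite operator $K_1$, with range in the span of $\mathbf e_1,\dots,\mathbf e_J$.

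Smooth fields are dense in $L^{d'}$, and $K_1$ has finite rank. Hence there is a linear map $S:\operatorname{rg}K_1\to\mathcal C^\infty(\overline\Omega,\mathrm{Sym}^l)$ with $K_1S=\mathrm{id}$, and $\ker K_1$ contains nonzero smooth fields.

*Step 4: The noise conditions.* Let $v\in\ker K_1\cap\mathcal C^\infty(\overline\Omega,\mathrm{Sym}^l)$ with $\|v\|_p=1$. Choose $\xi$ of norm one in the dual of $L^p$ with $\langle\xi,v\rangle=1$. For large $n$, the operator

$$K=K_1+\frac{\delta_n}{2\varepsilon}\langle\xi,\cdot\rangle\,\mathbf e_{J+1}$$

belongs to $F_{n_0}$. Let $u$ be a minimizer of (4.6) for this $K$ and $y=\delta_n\mathbf e_{J+1}$, with $\|u-u^\dagger\|_p\le\varepsilon$. Put $t=2\varepsilon-\langle\xi,u-u^\dagger\rangle$, so that $\varepsilon\le t\le3\varepsilon$.

The coordinate $J+1$ of the residual in (4.6) equals $-\delta_nt/(2\varepsilon)$. Replacing $u$ by $u+tv$ makes this coordinate zero and leaves all others unchanged. Minimality of $u$ gives, for all large $n$,

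$$\frac1q\Big(\frac{\delta_n}2\Big)^q\le\mathrm{TGV}_{\alpha^n}(u+tv)-\mathrm{TGV}_{\alpha^n}(u)\le3\varepsilon\,\mathrm{TGV}_{\alpha^n}(v).\tag{4.7}$$

By (2.3), $\mathrm{TGV}_{\alpha^n}(v)\le\beta_n\max_{1\le i\le k}\|\mathcal E^iv\|_1$. Hence $\delta_n^q=O(\beta_n)$.

Now let $p=d'$. Fix $\psi\in\mathcal C_c^\infty(\mathbb R^d,\mathrm{Sym}^l)$ with $\|\psi\|_{d'}=1$ and $x_0\in\Omega$, and put $\psi_s(x)=s^{1-d}\psi((x-x_0)/s)$. For small $s>0$, the field $\psi_s$ is supported in $\Omega$, with $\|\psi_s\|_{d'}=1$ and $\|\mathcal E\psi_s\|_1=\|\mathcal E\psi\|_1$. As $s\to0$, it converges weakly to zero in $L^{d'}$. So $SK_1\psi_s\to0$ in the finite-dimensional range of $S$.

Normalizing $\psi_s-SK_1\psi_s$ for a small $s$, we obtain a smooth $v\in\ker K_1$ with $\|v\|_{d'}=1$ and $\|\mathcal Ev\|_1\le2\|\mathcal E\psi\|_1$. Then (4.7) and (2.3) give

$$\limsup_{n\to\infty}\frac{\delta_n^q}{\alpha^n_{k-1}}\le6q\,2^q\,\|\mathcal E\psi\|_1\,\varepsilon.\tag{4.8}$$

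Since $\varepsilon$ was arbitrary, (C2) follows.

*Step 5: The regularity of $u^\dagger$.* Suppose that $u^\dagger\notin\mathrm{BD}^m$. Add to $SK_1u^\dagger$ a large multiple of a nonzero smooth field in $\ker K_1$. This gives a smooth $\hat u$ such that $z=\hat u-u^\dagger$ satisfies $K_1z=0$ and $\|z\|_p>\varepsilon$.

By (4.5), there is $K\in F_{n_0}$ whose kernel is spanned by $z$. Since $z\notin\mathrm{BD}^m$, we have $Z=\{0\}$. For $n\ge n_0$, let $u^n$ be minimizers of (4.6) with $y=0$ and $\|u^n-u^\dagger\|_p\le\varepsilon$.

By Steps 2 and 4, Theorem 4.2 applies to these minimizers, with the smooth exact solution $\hat u$. By minimality of $m$, there is a subsequence along which $\tilde\alpha^n_{k-i}\to\infty$ for all $1\le i<m$. Starting from this subsequence, we obtain a limit $u^*$ with

$$Ku^*=Ku^\dagger,\qquad\mathrm{TGV}_{\alpha^*}(u^*)<\infty,\qquad\|u^*-u^\dagger\|_p\le\varepsilon.$$

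The first property gives $u^*=u^\dagger+\tau z=(1-\tau)u^\dagger+\tau\hat u$ for some $\tau\in\mathbb R$. The second gives $u^*\in\mathrm{BD}^m$ by (2.4), which forces $\tau=1$. The third then contradicts $\|z\|_p>\varepsilon$. ∎

**Remark 4.5.** The linear dependence in (1.3) is sharp. To derive (4.8) for a given $\varepsilon$, we only used that $\limsup_n\|u^n-u^\dagger\|_{d'}<\varepsilon$ for all regularized sequences of all injective $K\in\mathcal K$. Thus, under (C1), the worst asymptotic $L^{d'}$-error over these operators and data is bounded above and below by constant multiples of $\limsup_n\delta_n^q/\alpha^n_{k-1}$.

**Example 4.6.** Let $k=2$ and $u^\dagger\notin\ker\mathcal E^2$. Then (C1) and (C2) together read

$$\min(\alpha_0^n,\alpha_1^n)\to0,\qquad\delta_n^q=O(\alpha_0^n),\qquad\delta_n^q=o(\alpha_1^n),$$

with $u^\dagger\in\mathrm{BD}$ if $\alpha_1^n=O(\alpha_0^n)$, and $u^\dagger\in\mathrm{BD}^2$ otherwise. Neither of the following two choices satisfies the hypotheses of [4].

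For $\alpha_0^n=\delta_n^q$, $\alpha_1^n=\delta_n^{q/2}$ and $u^\dagger\in\mathrm{BD}^2$, all regularized sequences of all injective operators converge in the norm of $\mathrm{BD}$. For $\alpha_0^n=\alpha_1^n=\delta_n^q$ and $u^\dagger\in\mathrm{BD}$, they all converge weakly\*, but some do not converge in $L^{d'}$.

## 5 TGV-strict convergence

For $\alpha\in\,]0,\infty[^k$, a sequence $\{u^n\}$ in $\mathrm{BD}$ converges *$\mathrm{TGV}_\alpha$-strictly* to $u\in\mathrm{BD}$ if $u^n\to u$ in $L^1$ and $\mathrm{TGV}_\alpha(u^n)\to\mathrm{TGV}_\alpha(u)$. This notion was introduced in [4, Section 5], where it is shown to depend on the order of TGV. Continuity of the trace is mentioned there as a possible further property and is left unproved. It holds for all orders and weights.

**Theorem 5.1.** *Let $u^n\to u$ $\mathrm{TGV}_\alpha$-strictly. Then $\gamma u^n\to\gamma u$ in $L^1(\partial\Omega)$, and $\mathcal N(u^n-u)\to0$ for every admissible seminorm $\mathcal N$.*

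*Proof.* After multiplying $\alpha$ by a positive number, we may assume $\alpha\in[1,\infty[^k$. Apply Proposition 4.1 with constant weights to an arbitrary subsequence. Then $u^*=u$ and $\Lambda=0$, so (4.1) with $i=1$ gives both claims along a further subsequence. Hence they hold for the whole sequence. ∎

This also strengthens the stability of (1.1) with respect to the data.

**Corollary 5.2.** *Fix $\alpha\in\,]0,\infty[^k$, let $f^n\to f$ in $Y$, and let $u^n\in Z^\perp$ be minimizers of (1.1) with data $f^n$. Then a subsequence converges to a minimizer for the data $f$ in every admissible seminorm, and its traces converge in $L^1(\partial\Omega)$. If the minimizer for $f$ is unique, the whole sequence converges.*

*Proof.* Comparison with $u=0$, (4.3) and (2.2) show that $\{u^n\}$ is bounded in $\mathrm{BD}$. By [4, Theorem 4.5], every subsequence has a further subsequence which converges $\mathrm{TGV}_\alpha$-strictly to a minimizer for $f$. Now apply Theorem 5.1. ∎

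## 6 Conclusions

In dimension $d\ge2$, the hypotheses which were known to give weak\* convergence of TGV-regularized solutions already give norm convergence in the optimal Lorentz space and in the critical Besov spaces with $1<p<\infty$, together with convergence of the traces. The reason is that the error splits into a uniformly bounded part and a part which is small in $\mathrm{BD}$.

The weights play different roles in this result. The smallest weight governs compactness, while the first-order weight alone decides whether the error can concentrate. For exact solutions outside the kernel of TGV, the resulting conditions (C1) and (C2) are exact for the class of all injective forward operators. For an individual operator, weaker conditions may suffice.
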